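# A Short Proof that Tier-based Strictly $k$-Local Languages Are Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jardine and McMullin showed that their Tier-based Strictly $k$-Local Inference Algorithm ($k$TSLIA) identifies the TSL$_k$ languages from positive data in polynomial time and data. This paper gives a short, self-contained proof of that theorem for the same algorithm and every $k$. The proof rests on one criterion: a symbol belongs on the tier exactly when inserting or deleting it in some string of the language creates a $k$-factor that the language lacks. The algorithm turns out to apply this very criterion to its sample. It returns a canonical grammar, in linear time, from a sample of constant size.

## 1 Introduction

This paper simplifies the proof that the Tier-based Strictly $k$-Local (TSL$_k$) languages [5] can be learned efficiently from positive examples. A TSL$_k$ grammar selects a set of symbols, its *tier*, and lists sequences of length $k$ that may not appear once all other symbols are erased. Such grammars describe long-distance patterns in phonology. In sibilant harmony, for instance, a word may not mix s-like and ʃ-like sounds, however far apart they are [4]. On a tier of sibilants, this is a ban on adjacent pairs.

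With the tier known, learning reduces to collecting factors, as for the Strictly Local languages [2, 5, 13]. The difficulty is to find the tier. Jardine and Heinz [7] did so efficiently for $k=2$, and Jardine and McMullin [8] did so for all $k$ with the $k$TSLIA. Their proof studies the forbidden factors of a grammar with smallest tier, and its main step rewrites that grammar to eliminate a symbol. Lambert [10] later gave an online learner, which Johnson and De Santo [9] extended to a larger class. To my knowledge, this later work takes over the test for tier membership from [8] without reproving it, so [8] is the point of comparison here.

The proof below replaces the rewriting of grammars by single edits to strings. Its starting point is not new. That the symbols off the tier are those which can be freely inserted and deleted underlies [8], and is developed by Lambert and Rogers [12] and Lambert [10, 11]. Such symbols are known in logic as *neutral letters* [1]. The contribution is a short route from this idea to the theorem, through the notion of a *witness*. No result from the works cited is assumed.

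§2 fixes notation and the learning criterion. §3 characterizes the smallest tier by witnesses, and §4 shows that the $k$TSLIA is a search for witnesses. §5 deduces the theorem. §6 compares the two proofs and records how the sample size depends on the alphabet.

## 2 Preliminaries

As in [8], a finite alphabet $\Sigma$ and an integer $k\ge1$ are fixed and count as constants. The empty string is $\lambda$. For a finite $I\subseteq\Sigma^*$, let $\|I\|=\sum_{w\in I}|w|$.

The symbols $\rtimes,\ltimes\notin\Sigma$ mark the two ends of a string. For $j\geq0$, a *$j$-factor* of $w$ is a substring of $\rtimes w\ltimes$ that either has length $j$, or is all of $\rtimes w\ltimes$ and is shorter than $j$. The set of $j$-factors of $w$ is $\mathrm{fac}_j(w)$, and $\mathrm{fac}_j(X)=\bigcup_{w\in X}\mathrm{fac}_j(w)$ for $X\subseteq\Sigma^*$.

### 2.1 Learning Paradigm

The criterion is identification in the limit [3] with the efficiency requirements of [6]. A *sample* of $L$ is a finite subset of $L$. A *learner* maps finite sets of strings to grammars, and $L(G)$ denotes the language of a grammar $G$.

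**Definition 1 (Characteristic sample).** A sample $D$ of $L$ is *characteristic* for a learner $A$ if $L(A(I))=L$ for every sample $I$ of $L$ containing $D$.

**Definition 2 (Identification in polynomial time and data).** A learner identifies a class of languages *in polynomial time and data* if there are polynomials $f,g$ such that it runs in time $g(\|I\|)$ on input $I$, and each $L$ in the class has a characteristic sample $D$ with $\|D\|\le f(|G|)$ for every grammar $G$ for $L$. Here $|G|$ is the size of $G$.

## 3 Tier-based Strictly Local Languages

### 3.1 Languages and Grammars

For $T\subseteq\Sigma$, let $\mathrm{erase}_T(w)$ be $w$ with all symbols outside $T$ deleted. A *TSL$_k$ grammar* is a pair $\langle T,R\rangle$ with $T\subseteq\Sigma$ and $R\subseteq\mathrm{fac}_k(T^*)$. It generates the *TSL$_k$ language*
$$L(\langle T,R\rangle)=\{w\in\Sigma^*\mid \mathrm{fac}_k(\mathrm{erase}_T(w))\cap R=\emptyset\}.$$
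Following [8], a grammar is *canonical* if its tier is contained in the tier of every TSL$_k$ grammar for the same language.

### 3.2 Neutral Symbols and Witnesses

For $\sigma\in\Sigma$ and $x,y\in\Sigma^*$, call $xy$ and $x\sigma y$ *$\sigma$-neighbors* of each other. The symbol $\sigma$ is *neutral* for $L$ if every $\sigma$-neighbor of a string in $L$ is in $L$. Let $T_L$ be the set of symbols that are not neutral, and abbreviate $\mathrm{erase}_{T_L}(w)$ to $\bar w$. Deleting neutral symbols one at a time gives
$$w\in L\iff \bar w\in L. \tag{1}$$
The learner will be shown to return
$$G_L=\langle T_L,\ \mathrm{fac}_k(T_L^*)-\mathrm{fac}_k(L)\rangle .$$

**Lemma 1.** *If $L$ is TSL$_k$, then $w\in L$ iff $\mathrm{fac}_k(\bar w)\subseteq\mathrm{fac}_k(L)$. That is, $G_L$ generates $L$. Moreover, $G_L$ is canonical.*

*Proof.* Let $\langle T,R\rangle$ be any grammar for $L$. If $\sigma\notin T$, then $\sigma$-neighbors have the same image under $\mathrm{erase}_T$, so $\sigma$ is neutral. Hence $T_L\subseteq T$. It remains to prove the equivalence.

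If $w\in L$, then $\bar w\in L$ by (1), so $\mathrm{fac}_k(\bar w)\subseteq\mathrm{fac}_k(L)$. Conversely, suppose each $k$-factor $u$ of $\bar w$ is a $k$-factor of some $z\in L$. Since $u$ consists of markers and symbols of $T$, it is still a $k$-factor of $\mathrm{erase}_T(z)$, and so $u\notin R$. As $\mathrm{erase}_T(\bar w)=\bar w$, this gives $\bar w\in L$, and then $w\in L$ by (1). $\square$

The next definition makes sense for a language and a finite sample alike.

**Definition 3 (Witness).** A *$\sigma$-witness* of a set $X\subseteq\Sigma^*$ is a string in $X$ that has a $\sigma$-neighbor with a $k$-factor outside $\mathrm{fac}_k(X)$.

**Lemma 2.** *If $L$ is TSL$_k$, then $\sigma\in T_L$ iff $L$ has a $\sigma$-witness.*

*Proof.* If $L$ has a $\sigma$-witness, the neighbor in question is outside $L$, so $\sigma\in T_L$. Conversely, let $\sigma\in T_L$, and take $\sigma$-neighbors $w\in L$ and $z\notin L$. Since $\sigma$ is not erased, $\bar w$ and $\bar z$ are also $\sigma$-neighbors. By (1), $\bar w\in L$, and by Lemma 1, $\bar z$ has a $k$-factor outside $\mathrm{fac}_k(L)$. So $\bar w$ is a $\sigma$-witness. $\square$

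*Example 1.* Let $\Sigma=\{a,b,c\}$, $k=2$, and $L=L(\langle\{a,b\},\{aa\}\rangle)$. The only 2-factor missing from $L$ is $aa$. The string $aba$ is both an $a$-witness and a $b$-witness, through its neighbors $aaba$ and $aa$. The symbol $c$ is neutral.

## 4 The Tier-based Strictly $k$-Local Inference Algorithm

Say that $\sigma$ *passes on* a set $X\subseteq\Sigma^*$ if both of the following hold:

- (a) whenever $v_1v_2\in\mathrm{fac}_{k-1}(X)$, also $v_1\sigma v_2\in\mathrm{fac}_k(X)$;
- (b) whenever $v_1\sigma v_2\in\mathrm{fac}_{k+1}(X)$, also $v_1v_2\in\mathrm{fac}_k(X)$.

As in [8], nothing is inserted outside the markers: $v_1$ does not contain $\ltimes$, and $v_2$ does not contain $\rtimes$.

> **Algorithm 1** (the $k$TSLIA [8]). On input a finite set $I\subseteq\Sigma^*$:
>
> 1. Start with $T=\Sigma$, and remove each symbol that passes on $I$.
> 2. Return $\langle T,\ \mathrm{fac}_k(T^*)-\mathrm{fac}_k(I)\rangle$.

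The first step keeps exactly the symbols that have a witness in the sample.

**Lemma 3.** *For any $X\subseteq\Sigma^*$, $\sigma$ passes on $X$ iff $X$ has no $\sigma$-witness.*

*Proof.* Consider neighbors $xy$ and $x\sigma y$. For any suffix $v_1$ of $\rtimes x$, any prefix $v_2$ of $y\ltimes$, and any $j\ge0$,
$$v_1v_2\in\mathrm{fac}_j(xy)\iff v_1\sigma v_2\in\mathrm{fac}_{j+1}(x\sigma y). \tag{2}$$
Indeed, the two substrings differ in length by one, and one is the whole of its marked string iff the other is.

Suppose $\sigma$ passes and one of $xy$, $x\sigma y$ is in $X$. Let $u$ be a $k$-factor of the other. If $u$ lies within $\rtimes x$ or within $y\ltimes$, it is a $k$-factor of both. Otherwise $u$ is $v_1\sigma v_2$ (for an insertion) or $v_1v_2$ (for a deletion), with $v_1,v_2$ as above. Then (2), followed by (a) or (b) respectively, gives $u\in\mathrm{fac}_k(X)$. So there is no $\sigma$-witness.

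Conversely, suppose (a) fails at $v_1v_2$, or (b) fails at $v_1\sigma v_2$. Take any $w\in X$ with that factor, and insert or delete $\sigma$ between $v_1$ and $v_2$. By (2), the resulting neighbor has the $k$-factor $v_1\sigma v_2$ or $v_1v_2$ that is missing from $\mathrm{fac}_k(X)$. So $w$ is a $\sigma$-witness. $\square$

Lemmas 2 and 3 indicate what the learner needs to see.

**Definition 4 (Witness sample).** A *witness sample* of $L$ is a sample $D$ of $L$ that satisfies $\mathrm{fac}_k(D)=\mathrm{fac}_k(L)$ and contains a $\sigma$-witness of $L$ for each $\sigma\in T_L$.

By Lemma 2, every TSL$_k$ language has a witness sample: choose one string for each $k$-factor of $L$ and one for each symbol of $T_L$.

*Example 2.* For the language of Example 1, $\{\lambda,\ aba,\ bbcb,\ cacc\}$ is a witness sample. It exhibits every 2-factor except $aa$, and it contains $aba$. On this input the algorithm keeps $a$ and $b$, removes $c$, and returns $\langle\{a,b\},\{aa\}\rangle$.

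## 5 Identification in Polynomial Time and Data

**Theorem 1** (Jardine and McMullin [8]). *The $k$TSLIA identifies the TSL$_k$ languages in polynomial time and data. Specifically, it runs in linear time, and each TSL$_k$ language $L$ has a characteristic sample, of size bounded by a constant depending only on $\Sigma$ and $k$. On every sample of $L$ containing this one, the algorithm returns the canonical grammar $G_L$.*

*Proof.* Let $I$ be a sample of $L$ containing a witness sample $D$. Then $\mathrm{fac}_k(I)=\mathrm{fac}_k(L)$, so the $\sigma$-witnesses of $I$ are just the $\sigma$-witnesses of $L$ that lie in $I$. There is one if $\sigma\in T_L$, by the choice of $D$, and none if $\sigma\notin T_L$, by Lemma 2. By Lemma 3, the algorithm finds the tier $T_L$. It therefore returns $G_L$, which is a canonical grammar for $L$ by Lemma 1.

For the data bound, fix one witness sample for each TSL$_k$ language. There are finitely many TSL$_k$ grammars over $\Sigma$, so the sizes of these samples have a maximum. This constant serves as $f$ in Definition 2.

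For the time bound, one scan of $I$ collects $\mathrm{fac}_{k-1}(I)$, $\mathrm{fac}_k(I)$ and $\mathrm{fac}_{k+1}(I)$ in time $O(\|I\|+1)$. These sets have bounded size, and the algorithm consults nothing else, so the remaining work takes constant time. $\square$

## 6 Discussion and Conclusion

The argument in [8] has seven lemmas. It rewrites a grammar to remove a tier symbol, treats tier symbols differently according to whether they occur in a forbidden factor, and verifies a sample defined by five conditions. Here a single notion of witness covers both tests and all tier symbols. The forbidden set $R$ of the target is used only once, in Lemma 1.

Avoiding $R$ also avoids a pitfall, since a canonical grammar may forbid factors redundantly. Lemma 1 of [8], in the manuscript version used here, says that if $\sigma$ occurs in a forbidden factor of a canonical grammar, then some $v_1\sigma v_2\in R$ has $v_1v_2\in\mathrm{fac}_{k-1}(L)$. This fails as stated. Take $k=2$ and $T=\Sigma=\{a,b,c\}$, and forbid $aa$ and all 2-factors containing $c$. No symbol is neutral, so the grammar is canonical. But $b$ occurs in $R$ only in $bc$ and $cb$, and $c\notin\mathrm{fac}_1(L)$. The theorem itself is unaffected.

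Theorem 1 treats $\Sigma$ as constant, as [8] does. Although it is not needed for the theorem, a standard loop-removal argument shows that the constant is polynomial in $|\Sigma|$.

**Proposition 1.** *For fixed $k$, every TSL$_k$ language $L$ has a witness sample $D$ consisting of $O(|\Sigma|^k)$ strings, with $\|D\|=O(|\Sigma|^{2k-1})$.*

*Proof.* By Lemmas 2 and 3, each $\sigma\in T_L$ fails (a) or (b) on $L$ at some factor. The proof of Lemma 3 shows that any string of $L$ with that factor is a $\sigma$-witness. So $D$ need only realize $|\mathrm{fac}_k(L)|+|T_L|=O(|\Sigma|^k)$ prescribed factors, each of length at most $k+1$.

Let $w=xuy$ be a shortest string of $L$ realizing one of them, where $u$ is its occurrence without markers. By minimality, $x$ and $y$ contain no neutral symbol. Suppose a string $z$ of length $k-1$ occurs at two positions in $x$, say $x=pzq=p'zq'$ with $|p|<|p'|$. Then $pzq'uy$ is shorter than $w$ and still has the prescribed factor. Every $k$-factor of its erasure lies within $\rtimes pz$ or within $zq'\bar u y\ltimes$, and so is a $k$-factor of $\bar w$. By Lemma 1, $pzq'uy\in L$, a contradiction. Hence $|x|<|\Sigma|^{k-1}+k$, and likewise for $y$. Thus $|w|=O(|\Sigma|^{k-1})$. $\square$

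The estimate $O(|\Sigma|^k)$ in the proof of Lemma 4 of [8] counts factors rather than the strings that carry them, and it cannot be read as a bound on total length. For $k=2$ and an alphabet of $3m$ symbols, consider the TSL$_2$ language $L=\{a_1\cdots a_m b_ic_j\mid 1\le i,j\le m\}$. No symbol is neutral, so a correct output has tier $\Sigma$, and the algorithm must then see every factor $b_ic_j$. The only characteristic sample is $L$ itself, of size $m^2(m+2)$. The exponent in Proposition 1 is therefore attained for $k=2$.

In sum, the smallest tier consists of the symbols with a witness in the language, and the $k$TSLIA keeps the symbols with a witness in the sample. Future work could ask whether this description also shortens the analysis of learners for richer tier-based classes, such as the one in [9].
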